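# Conditioned chemical reaction networks without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a chemical reaction process with $r$ reactions in volume $N$, of which linear combinations $L_iX(t_i)$ are observed without noise. We prove that a random walk on the paths that match the observations and stay near the rate equation relaxes in a number of sweeps independent of both $r$ and $N$. A sweep costs about as much as one unconditioned simulation. The kinetics may be nonlinear and the interactions need not be weak. For data generated by the model, the conditioned process can then be sampled, and the likelihood approximated, in polynomial time once $N$ exceeds $\log r$ times a fixed power of a condition number. Under a standard cryptographic assumption, a power of the condition number is necessary for every algorithm.

## 1. Introduction

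Spatial epidemics and gene regulatory systems lead to reaction networks with very many species. Simulating such a network forward in time is cheap. This paper asks when simulating it conditionally on exact observations is almost as cheap.

### 1.1. Chemical reaction networks

A network has $d$ species and a set $\mathcal R$ of $r$ reactions. Reaction $\ell$ adds $\xi_\ell\in\mathbb Z^d$ to the vector of counts and fires at rate $N\lambda_\ell(x/N)$ in state $x$. The volume $N$ is the order of the number of molecules per species. We are particularly interested in the case where $d$ and $r$ are much larger than $N$.

### 1.2. Statistical problem

Fix $X(0)=x_0$, times $0=t_0<t_1<\dots<t_n=T$ and integer matrices $L_i$. For data $v=(v_1,\dots,v_n)$ put
$$A_n=\{L_iX(t_i)=v_i,\ i=1,\dots,n\},\qquad p(v)=\mathbb P(A_n),\qquad \mathbb P^h=\mathbb P(\,\cdot\mid A_n).$$
Inference for the reaction rates requires samples from $\mathbb P^h$ or estimates of $p(v)$.

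Corstanje and van der Meulen (2023) obtain weighted samples by guiding, and give conditions under which the weights are valid. They do not bound the cost. Importance sampling typically needs a sample size exponential in the relative entropy between target and proposal (Chatterjee and Diaconis, 2018), and relative entropy adds up over independent parts of a network. Their paper ends by noting that diffusion bridges have a random-walk sampler on path space, the preconditioned Crank–Nicolson (pCN) scheme, and that they know no counterpart for reaction processes.

### 1.3. Approach: conditioning by a random walk on paths

We view a path as a finite set of reaction events. A step either moves one event in time, or inserts and deletes a few events whose net effect on the observations is zero. As in pCN, the proposals preserve a tractable bridge law, here that of a conditioned Poisson process. The log-likelihood ratio $U$ enters only through an acceptance step.

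The function $U$ is not a small perturbation. However, its second differences combine with the Poisson entropy into a square $(I-V)^*(I-V)$, up to a small error. Causality makes $V$ a Volterra operator, so this square is strictly positive. We turn this convexity into a spectral gap directly on the lattice, without any Gaussian approximation of the law.

### 1.4. Related literature

Besides the guided processes above, bridge proposals have been built from the linear noise approximation (Golightly and Sherlock, 2019) and from conditioned Poisson processes (Rathinam and Yu, 2023). Recent path samplers include those of Sun, Moody and Barthel (2026) and Yang, Chapman and Sherlock (2026). Rebeschini and van Handel (2015) give dimension-free bounds on the local error of a biased particle filter under weak interactions. Dimension-free gaps for pCN with a Gaussian reference are proved by Hairer, Stuart and Vollmer (2014) and Kim and Rao (2026). We know of no earlier guarantee for general nonlinear networks with exact observations that is polynomial in the size of the network.

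Our moves are of a classical type; see Gibson and Renshaw (1998), Boys, Wilkinson and Kirkwood (2008) and, for the use of lattice bases, Amrein and Künsch (2012). The acceptance step is adapted from Zhang, Cooper and De Sa (2020). The proof uses the two-scale strategy of Grunewald, Otto, Villani and Westdickenberg (2009) and the discrete Bochner method of Boudou, Caputo, Dai Pra and Posta (2006). One-way functions were used to show hardness of posterior sampling for diffusion models by Gupta et al. (2024).

### 1.5. Contribution

The results involve a condition number $\Gamma$, defined in Assumption 2.1. For sparse networks such as a spatial epidemic, $\Gamma$ does not grow with the network.

- The relaxation time of the sampler is $Nr$ steps, up to a power of $\Gamma$, and a step costs $\Gamma^{O(1)}\log N$ operations (Theorem 3.2). An unconditioned path already contains of the order of $Nr$ events.
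- If $N\ge\Gamma^{O(1)}\log r$, then for typical data both $\mathbb P^h$ and $p(v)$ can be approximated in polynomial time (Theorem 3.3 and Corollary 3.4).
- The power of $\Gamma$ in this requirement cannot be made arbitrarily small if there are one-way functions in $\mathrm{NC}^1$ (Theorem 6.1).

### 1.6. Outline

Section 2 gives the assumptions and examples. Section 3 defines the sampler and states the main results. Section 4 proves the spectral gap, Section 5 treats implementation and burn-in, and Section 6 states the lower bound. Two proofs are deferred to the appendix.

### 1.7. Frequently used notation

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. For a matrix, $\|\cdot\|_*$ is the largest absolute row or column sum. It dominates both corresponding operator norms. The symbol $\nabla$ with a subscript denotes a forward difference.

The letter $C$ denotes a positive quantity bounded by an absolute power of $\Gamma$, which may change from line to line. Except in exponents, $O(x)$ denotes a term bounded in absolute value by $Cx$. In particular, $C$ does not depend on $d$, $r$, $N$ or $v$.

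## 2. Chemical reaction processes

Let $\Xi$ be the matrix with columns $\xi_\ell$. Then $X(t)=x_0+\Xi R(t)$, where $R_\ell$ is a counting process with intensity $N\lambda_\ell(X(t-)/N)$. We assume that $X$ stays in $\mathbb Z_{\ge0}^d$ and does not explode. The functions $\lambda_\ell$ may depend on $N$, so stochastic mass-action kinetics is included.

### 2.1. The rate equation and the condition number

Let $z$ solve the rate equation $\dot z=\Xi\lambda(z)$ with $z(0)=x_0/N$. Put
$$\bar\lambda_\ell(t)=\lambda_\ell(z(t)),\qquad \bar R_\ell(t)=\int_0^t\bar\lambda_\ell(s)\,ds.$$
Let $\Phi(t,s)$ be the propagator of the linearised equation $\dot w=\Xi D\lambda(z(t))\,w$.

In terms of the interval counts $y_i=R(t_i)-R(t_{i-1})$, the event $A_n$ is a linear system $\mathcal Oy=\tilde v$, where
$$(\mathcal Oy)_i=L_i\Xi(y_1+\dots+y_i),\qquad \tilde v_i=v_i-L_ix_0 .$$

**Assumption 2.1.** The number $\Gamma\ge2$ satisfies the following.

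- **(a)** $T\le\Gamma$, and $t_i-t_{i-1}\ge1/\Gamma$ for all $i$.
- **(b)** $\|\Xi\|_*\le\Gamma$. Each $\lambda_\ell$ depends on at most $\Gamma$ species, and each species enters at most $\Gamma$ of the $\lambda_\ell$.
- **(c)** On the tube $\bigcup_{t\le T}\{x:|x-z(t)|_\infty\le1/\Gamma\}$, each $\lambda_\ell$ is at least $1/\Gamma$, and its partial derivatives of orders $0$ to $3$ are continuous and bounded by $\Gamma$.
- **(d)** $\|\Phi(t,s)\|_*\le\Gamma$ for $0\le s\le t\le T$.
- **(e)** The lattice $\ker\mathcal O\cap\mathbb Z^{nr}$ has a basis matrix $B_0$, with a real left inverse $B_0^\dagger$, such that $\|B_0\|_*\le\Gamma$ and $\|B_0^\dagger\|_*\le\Gamma$.

The following fluid estimate is of a standard kind (Darling and Norris, 2008). It is proved in Appendix A.

**Lemma 2.2.** For $0<u\le1/C$,
$$\mathbb P\Big(\max_\ell\sup_{t\le T}|R_\ell(t)-N\bar R_\ell(t)|>Nu\Big)\le2re^{-Nu^2/C}.$$

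### 2.2. Examples

**Example 2.3 (A fixed network).** Fix a mass-action network and observation scheme, and let $x_0/N$ converge. If the limiting rate equation has a solution on $[0,T]$ along which all rates are positive, then Assumption 2.1 holds with one $\Gamma$ for all large $N$.

**Example 2.4 (A spatial epidemic).** On any graph of bounded degree, take the reactions $I_u\to\emptyset$ and $S_u+I_w\to I_u+I_w$, where $w$ is $u$ or a neighbour of $u$. Let the rate constants and initial concentrations lie in a fixed compact subset of $(0,\infty)$. At fixed times, observe $I_u$ for all $u$ in some set of vertices.

The concentrations are bounded above and decay at most exponentially, which gives (c). Grönwall's inequality gives (d). For (e), take one basis vector for each interval and each reaction other than a recovery at an observed vertex. It consists of that reaction, together with a recovery at $u$ if the reaction is an infection at an observed vertex $u$. Then $B_0^\dagger$ is a coordinate projection. So $\Gamma$ is independent of the size of the graph, however large the fixed infection rates are.

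## 3. A random walk on path space

### 3.1. First ideas

An *event* is a point of $E=(0,T]\times\mathcal R$. A finite set of events $\omega$ determines counts $R_\ell(t)$ and a scaled path $Z_\omega(t)=(x_0+\Xi R(t))/N$. Let $\mu(dt,\ell)=\bar\lambda_\ell(t)\,dt$, and let $\mathbb Q$ be the Poisson law on $E$ with intensity $N\mu$. On paths that stay in the tube, the likelihood formula for point processes gives $d\mathbb P/d\mathbb Q=e^U$, with
$$U(\omega)=\sum_{(t,\ell)\in\omega}\log\frac{\lambda_\ell(Z_\omega(t-))}{\bar\lambda_\ell(t)}-N\sum_\ell\int_0^T\big(\lambda_\ell(Z_\omega(t))-\bar\lambda_\ell(t)\big)\,dt. \tag{3.1}$$
Simultaneous events have probability zero. Where a supremum includes them, we order them by their labels.

Convexity holds only near $z$. We therefore confine the sampler to a neighbourhood of $z$, chosen to be a box in lattice coordinates.

### 3.2. Cells and lattice coordinates

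Let $J=\lceil\Gamma^{\gamma_0}\rceil$, where $\gamma_0$ is a sufficiently large absolute constant, and assume $N\ge J^4$. **Up to the end of Section 4.3, the constants $C$ do not depend on $J$.** Thus $C/J$ can be made as small as needed.

Cut each $(t_{i-1},t_i]$ into $J$ equal *periods*. A *cell* $c$ is a period together with a reaction $\ell(c)$. Write $\mu_c=\mu(c)$, $\nu_c=\mu(\cdot\mid c)$ and $\bar k_c=N\mu_c$, and note that $1/(CJ)\le\mu_c\le C/J$.

Let $K(\omega)$ be the vector of cell counts and $q(k)=\mathbb Q(K=k)$. Under $\mathbb Q_k=\mathbb Q(\cdot\mid K=k)$ the events are independent, and $k_c$ of them have law $\nu_c$. Let $\Sigma$ be the linear map that adds up cell counts to interval counts.

For each reaction and observation interval, call the earliest cell the *first cell*. Define a matrix $B$ with two kinds of columns:

1. the vectors $e_c-e_{c^*}$, where $c$ is not a first cell and $c^*$ is the corresponding first cell;
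2. the columns of $B_0$, placed on the first cells.

These columns form a basis of the integer kernel of $\mathcal O\Sigma$. A left inverse is
$$B^\dagger k=\big((k_c)_{c\text{ not first}},\ B_0^\dagger\Sigma k\big). \tag{3.2}$$
Define
$$\mathcal B=\{\omega:|B^\dagger(K(\omega)-\bar k)|_\infty\le N/J^3\},$$
$$\operatorname{dev}(v)=N^{-1/2}\min\{|y-\Sigma\bar k|_\infty:y\in\mathbb R^{nr},\ \mathcal Oy=\tilde v\}.$$
We call $v$ *regular* if $p(v)>0$ and $\operatorname{dev}(v)\le\sqrt N/J^3$. This allows deviations of order $N$ from the rate equation. For regular $v$ the sampler targets
$$\pi=\mathbb P(\,\cdot\mid A_n\cap\mathcal B).$$

Fix an integer solution $k^0$ of $\mathcal O\Sigma k=\tilde v$. All integer solutions are of the form $k(m)=k^0+Bm$, with $m$ an integer vector. Since $B^\dagger B=I$, the condition defining $\mathcal B$ says that $m$ lies in a product $\mathcal M$ of integer intervals.

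**Lemma 3.1.** If $\mathcal O\Sigma k=\tilde v$, then
$$|k-\bar k|_\infty\le CJ\big(|B^\dagger(k-\bar k)|_\infty+\sqrt N\operatorname{dev}(v)\big).$$

*Proof.* Let $y$ attain the minimum in $\operatorname{dev}(v)$, and let $\tilde y$ be $y-\Sigma\bar k$ placed on the first cells. Then $k-\bar k-\tilde y$ lies in the kernel of $\mathcal O\Sigma$, so it equals $BB^\dagger(k-\bar k-\tilde y)$. Now use that $|B^\dagger\tilde y|_\infty\le\Gamma|\tilde y|_\infty$ and that the absolute row sums of $B$ are at most $J+\Gamma$. ∎

For regular $v$ and $m\in\mathcal M$ we therefore have $|k(m)-\bar k|_\infty\le C_1N/J^2$, with $C_1$ a constant of type $C$. Call $k$, or a configuration with cell counts $k$, *admissible* if $|k-\bar k|_\infty\le2C_1N/J^2$. Every count vector used below is within distance $C$ of some $k(m)$ with $m\in\mathcal M$, and so is admissible. Admissible configurations satisfy
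$$k_c=N\mu_c\big(1+O(1/J)\big),\qquad R_\ell(t)/N=\bar R_\ell(t)+O(1/J),\qquad |Z_\omega(t)-z(t)|_\infty\le C/J, \tag{3.3}$$
wherever their events lie within the cells.

### 3.3. The sampler

For a column $\alpha$ of $B$, define a kernel $G_\alpha$ as follows. In each cell with $B_{c\alpha}>0$, insert $B_{c\alpha}$ independent events with law $\nu_c$. In each cell with $B_{c\alpha}<0$, delete a uniformly chosen set of $|B_{c\alpha}|$ events. Define $G_{-\alpha}$ in the same way with the signs reversed. By exchangeability,
$$\mathbb Q_{k(m)}(d\omega)\,G_\alpha(\omega,d\omega')=\mathbb Q_{k(m+e_\alpha)}(d\omega')\,G_{-\alpha}(\omega',d\omega). \tag{3.4}$$

**Algorithm 1.** Choose $m^*$ with $|B^\dagger(k(m^*)-\bar k)|_\infty\le1/2$ and start from $\omega\sim\mathbb Q_{k(m^*)}$. At each step, stay put with probability $1/2$. Otherwise make one of the following two proposals, with equal probabilities.

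1. *Shift.* Choose a cell $c$ uniformly and an event in it uniformly. Obtain $\omega'$ by redrawing that event from $\nu_c$.
2. *Lattice move.* Choose a column $\alpha$ and a sign uniformly, and draw $\omega'\sim G_{\pm\alpha}(\omega,\cdot)$. Reject if $\omega'\notin\mathcal B$. Otherwise keep the proposal with probability $1\wedge\big(q(K(\omega'))/q(K(\omega))\big)$.

Accept a surviving proposal with probability $\operatorname{acc}(\omega,\omega')$, where
$$\operatorname{acc}(\omega,\omega')=e^{U(\omega')-U(\omega)}\operatorname{acc}(\omega',\omega),\qquad \operatorname{acc}(\omega,\omega')\ge1/4. \tag{3.5}$$

Lemma 5.1 constructs such a rule. In cost statements, arithmetic operations, rate evaluations and draws of standard random variables have unit cost. We treat $z$, the numbers $\mu_c$, the matrices in (e) and $k^0$ as given.

**Theorem 3.2.** There is an absolute constant $\gamma$ with the following property. Suppose that Assumption 2.1 holds, $N\ge\Gamma^\gamma$ and $v$ is regular. Then Algorithm 1 is reversible with respect to $\pi$, each step has expected cost at most $\Gamma^\gamma\log N$, and its spectral gap satisfies
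$$\frac{\Gamma^{-\gamma}}{Nr}\le\operatorname{gap}\le\frac{\Gamma^{\gamma}}{Nr}.$$

**Theorem 3.3.** For a suitable absolute constant $\gamma$, suppose that Assumption 2.1 holds, $0<\varepsilon\le1/2$ and
$$N\ge\Gamma^\gamma\log(r/\varepsilon).$$
Then there is a set of data of $\mathbb P$-probability at least $1-\varepsilon$ such that every $v$ in it is regular and the following holds. After $\Gamma^\gamma Nr^2\log(Nr/\varepsilon)$ steps or more, the law of the path in Algorithm 1 is within $\varepsilon$ of $\mathbb P^h$ in total variation.

**Corollary 3.4.** For the same data, a randomised algorithm with cost polynomial in $\Gamma$, $N$, $r$ and $1/\varepsilon$ returns $p(v)$ within relative error $\varepsilon$, with probability at least $3/4$.

## 4. The spectral gap

We first treat the event times given the cell counts, then the cell counts, and finally combine the two.

### 4.1. Differences of the log-likelihood ratio

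Call $\ell$ and $\ell'$ *adjacent* if they are equal, if one changes a species on which the rate of the other depends, or if both change species on which some common rate depends. Let $\mathsf A$ be the symmetric $0/1$ adjacency matrix. By (b), $\|\mathsf A\|_*\le C$.

Put $f_\ell=\log\lambda_\ell$, and let $\partial_\ell$ be the derivative in direction $\xi_\ell$. For events $a=(s,\ell)$ and $b=(t,\ell')$ define
$$V(a,b)=\mathbf 1\{t<s\}\,\partial_{\ell'}f_\ell(z(s)),$$
$$H(a,b)=-V(a,b)-V(b,a)+\int V(e,a)V(e,b)\,\mu(de).$$
Then $|H(a,b)|\le C\mathsf A_{\ell\ell'}$, and $H$ is $C$-Lipschitz in $t$ on each side of $s$. Write $\nabla_aU(\omega)=U(\omega+a)-U(\omega)$, where $\omega+a$ is $\omega$ with $a$ added.

**Lemma 4.1.** For admissible $\omega$,
$$\nabla_aU(\omega)=O(1/J),\qquad \nabla_a\nabla_bU(\omega)=-\frac{H(a,b)}N+O\Big(\frac{\mathsf A_{\ell\ell'}}{NJ}\Big).$$

*Proof.* Let $\Delta_\ell f(x)=f(x+\xi_\ell/N)-f(x)$ and $Z=Z_\omega$. From (3.1),
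$$\nabla_aU=f_\ell(Z(s-))-f_\ell(z(s))+\sum_j\int_{(s,T]}\Big[\Delta_\ell f_j(Z(u-))\,R_j(du)-N\Delta_\ell\lambda_j(Z(u))\,du\Big].$$
At most $C$ reactions $j$ contribute. By (3.3) and integration by parts, if $\varphi$ is bounded by $C$ and $C$-Lipschitz, then
$$\frac1N\int_{(s,T]}\varphi\,dR_j=\int_s^T\varphi\bar\lambda_j\,du+O(1/J). \tag{4.1}$$
Replacing $Z$ by $z$ and $N\Delta_\ell$ by $\partial_\ell$ costs $O(1/J)$. After (4.1) is applied, the two integrals cancel, because $\lambda_j\partial_\ell f_j=\partial_\ell\lambda_j$. This proves the first estimate.

For the second we may assume $t<s$, by symmetry. Then
$$\nabla_b\nabla_aU=\Delta_{\ell'}f_\ell(Z(s-))+\sum_j\int_{(s,T]}\Big[\Delta_\ell\Delta_{\ell'}f_j(Z(u-))\,R_j(du)-N\Delta_\ell\Delta_{\ell'}\lambda_j(Z(u))\,du\Big].$$
This vanishes unless $\ell$ and $\ell'$ are adjacent. Multiply by $N$, make the same replacements, and use
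$$\lambda_j\,\partial_\ell\partial_{\ell'}f_j-\partial_\ell\partial_{\ell'}\lambda_j=-\lambda_j\,\partial_\ell f_j\,\partial_{\ell'}f_j .$$
The result is $V(a,b)-\int V(e,a)V(e,b)\,\mu(de)+O(1/J)$, as required. ∎

Let $\bar H_{cc'}=\iint H\,d\nu_c\,d\nu_{c'}$.

**Lemma 4.2.** For every real vector $u$ indexed by the cells,
$$\sum_c\frac{u_c^2}{\mu_c}+\sum_{c,c'}\bar H_{cc'}u_cu_{c'}\ge\frac1C\sum_c\frac{u_c^2}{\mu_c}.$$

*Proof.* As operators on $L^2(\mu)$ we have $I+H=(I-V)^*(I-V)$. Given $\varphi\in L^2(\mu)$, put
$$\psi=(I-V)\varphi,\qquad w(s)=\int_0^s\Xi(\bar\lambda\varphi)(t)\,dt,$$
where $\bar\lambda\varphi$ is the coordinatewise product. Then $\bar\lambda\varphi=\bar\lambda\psi+D\lambda(z)w$. Hence $\dot w=\Xi D\lambda(z)w+\Xi(\bar\lambda\psi)$, and
$$w(s)=\int_0^s\Phi(s,t)\,\Xi(\bar\lambda\psi)(t)\,dt.$$
By (a)–(d), $\sup_s|w(s)|\le C\|\psi\|$, and so $\|\varphi\|\le C\|\psi\|$. Apply this to the function equal to $u_c/\mu_c$ on cell $c$. ∎

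### 4.2. Event times given the counts

We use two known consequences of Dobrushin's condition. Consider a law with a positive density on a finite product space. Suppose that changing coordinate $j$ changes the conditional law of coordinate $i$ by at most $\chi_{ij}$ in total variation, where $\chi$ is symmetric with row sums at most $1/2$. Then
$$\operatorname{Var}F\le2\sum_i\mathbb E\operatorname{Var}_iF,\qquad |\operatorname{Cov}(F,F')|\le\sum_{l\ge0}\sum_{i,j}\operatorname{osc}_i(F)\,(\chi^l)_{ij}\operatorname{osc}_j(F'). \tag{4.2}$$
Here $\operatorname{Var}_i$ is the conditional variance given the other coordinates, and $\operatorname{osc}_i$ is the largest change caused by coordinate $i$. The first inequality is in Wu (2006), and the second in Föllmer (1982).

For admissible $k$ let $\mathcal Z(k)=\int e^Ud\mathbb Q_k$. Write $\mathbb E_k$, $\operatorname{Var}_k$ and $\operatorname{Cov}_k$ for moments under $e^U\mathbb Q_k/\mathcal Z(k)$. With $c(a)$ the cell of $a$, define
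$$\mathcal D_k(F)=\mathbb E_k\sum_{a\in\omega}\int\big(F(\omega-a+b)-F(\omega)\big)^2\nu_{c(a)}(db),\qquad w_c(\omega)=\int e^{\nabla_aU(\omega)}\nu_c(da).$$
Put also $\mathsf D=\sum_{l\ge0}\mathsf A^{l+2}/(2\|\mathsf A\|_*)^l$. Then $\mathsf D\ge\mathsf A$ entrywise and $\|\mathsf D\|_*\le C$.

**Lemma 4.3.** For admissible $k$,
$$\operatorname{Var}_kF\le C\,\mathcal D_k(F),\qquad |\operatorname{Cov}_k(w_c,w_{c'})|\le\frac{C\,\mathsf D_{\ell(c)\ell(c')}}{NJ}.$$

*Proof.* Let $a\in c$. By Lemma 4.1 and the Lipschitz property of $H$, moving one event within cell $c'$ changes $\nabla_aU$ by at most
$$\chi(c,c')=\frac CN\Big(\mathbf 1\{c,c'\text{ have the same period}\}+\frac1J\Big)\mathsf A_{\ell(c)\ell(c')}.$$
Label the events, and let $c_i$ be the cell of event $i$. A cell holds at most $CN/J$ events, and a reaction has at most $CN$. So for each reaction $\ell'$,
$$\sum_{j:\,\ell(c_j)=\ell'}\chi(c,c_j)\le\frac CJ\,\mathsf A_{\ell(c)\ell'}. \tag{4.3}$$

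Given the other events, event $i$ has a density proportional to $a\mapsto e^{\nabla_aU}$ with respect to $\nu_{c_i}$. This density lies in $[1/2,2]$. After the constant in $\chi$ is enlarged, $\chi_{ij}=\chi(c_i,c_j)$ bounds the Dobrushin coefficients. By (4.3) its row sums are at most $C/J\le1/2$. The first part of (4.2) now gives the first claim.

Next, $\operatorname{osc}_i(w_c)\le2\chi(c,c_i)$ and $\operatorname{osc}_j(w_{c'})\le C\mathsf A_{\ell(c_j)\ell(c')}/N$. Applying (4.3) $l+1$ times bounds term $l$ in (4.2) by
$$\frac CN\Big(\frac CJ\Big)^{l+1}(\mathsf A^{l+2})_{\ell(c)\ell(c')}.$$
For $J$ large we have $C/J\le1/(2\|\mathsf A\|_*)$, and summing over $l$ gives the second claim. ∎

### 4.3. The counts

Under $\pi$, the vector $m$ has law $\Pi\propto e^{-W}$ on $\mathcal M$, where
$$W(m)=-\log q(k(m))-\log\mathcal Z(k(m)).$$

**Proposition 4.4.** For every $m\in\mathcal M$, the smallest eigenvalue of the matrix $M_{\alpha\beta}=1-e^{-\nabla_\alpha\nabla_\beta W(m)}$ is at least $1/(CN)$.

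*Proof.* We first compute second differences in single cells. We have $\mathcal Z(k+e_c)/\mathcal Z(k)=\mathbb E_kw_c=1+O(1/J)$. Similarly $\mathcal Z(k+e_c+e_{c'})/\mathcal Z(k)=\mathbb E_kw_{cc'}$, where
$$w_{cc'}=\iint e^{\nabla_aU+\nabla_bU+\nabla_a\nabla_bU}\,\nu_c(da)\,\nu_{c'}(db)=w_cw_{c'}-\frac{\bar H_{cc'}}N+O\Big(\frac{\mathsf A_{\ell(c)\ell(c')}}{NJ}\Big)$$
by Lemma 4.1. Together with the covariance bound in Lemma 4.3, this gives
$$-\nabla_c\nabla_{c'}\log\mathcal Z(k)=-\log\frac{\mathbb E_kw_{cc'}}{\mathbb E_kw_c\,\mathbb E_kw_{c'}}=\frac{\bar H_{cc'}}N+O\Big(\frac{\mathsf D_{\ell(c)\ell(c')}}{NJ}\Big).$$
For the Poisson factor,
$$-\nabla_c\nabla_{c'}\log q(k)=\mathbf 1\{c=c'\}\log\frac{k_c+2}{k_c+1}=\mathbf 1\{c=c'\}\Big(\frac1{k_c}+O(J^2/N^2)\Big).$$

Now put $k=k(m)$. A mixed difference along columns $\alpha$ and $\beta$ telescopes into single-cell mixed differences, taken at points within distance $C$ of $k$. The pair $(c,c')$ occurs $|B_{c\alpha}B_{c'\beta}|$ times, with the sign of $B_{c\alpha}B_{c'\beta}$. Since $J^2/N^2\le1/(NJ)$, we obtain
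$$\nabla_\alpha\nabla_\beta W(m)=\frac1N\Big[B^\top\big(\operatorname{diag}(N/k_c)+\bar H\big)B\Big]_{\alpha\beta}+O\Big(\frac{\mathsf E_{\alpha\beta}}{NJ}\Big), \tag{4.4}$$
where $\mathsf E_{\alpha\beta}=\sum_{c,c'}|B_{c\alpha}|\,\mathsf D_{\ell(c)\ell(c')}\,|B_{c'\beta}|\le C$. The right side of (4.4) is $O(J\mathsf E_{\alpha\beta}/N)$, so its square is absorbed in the error term. Therefore (4.4) also holds with $M_{\alpha\beta}$ on the left.

Take a real vector $x=(x',x'')$, split according to the two kinds of columns, and put $u=Bx$. By (3.2),
$$|x'|\le|u|,\qquad|x''|\le\Gamma\sqrt J\,|u|. \tag{4.5}$$
By Lemma 4.2 and (3.3), the main term of (4.4) contributes at least $J|u|^2/(CN)$ to $x^\top Mx$.

To bound the error term, let $s_\ell=\sum_{c:\,\ell(c)=\ell}\sum_\alpha|B_{c\alpha}x_\alpha|$. Each reaction has at most $nJ\le CJ$ columns of the first kind. Cauchy–Schwarz, (e) and (4.5) give
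$$\sum_{\alpha,\beta}\mathsf E_{\alpha\beta}|x_\alpha x_\beta|=\sum_{\ell,\ell'}\mathsf D_{\ell\ell'}s_\ell s_{\ell'}\le C\big(J|x'|^2+|x''|^2\big)\le CJ|u|^2.$$
So the error term contributes at most $C|u|^2/N$. For $J$ large this is less than half the bound for the main term. Using (4.5) once more,
$$x^\top Mx\ge\frac{J|u|^2}{CN}\ge\frac{|x|^2}{CN}.\qquad∎$$

The next lemma is a form of the Bochner argument of Boudou et al. (2006). We include the proof because the boundary of the box matters.

**Lemma 4.5.** Let $\Pi\propto e^{-W}$ on a finite product $\mathcal M$ of integer intervals, with $W$ defined up to two steps beyond $\mathcal M$. Suppose that the matrices $(1-e^{-\nabla_\alpha\nabla_\beta W(m)})_{\alpha\beta}$, $m\in\mathcal M$, have all eigenvalues at least $\kappa>0$. Then
$$\operatorname{Var}_\Pi f\le\frac1\kappa\sum_\alpha\mathbb E_\Pi\big[(\nabla_\alpha f)^2;\ m+e_\alpha\in\mathcal M\big].$$

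*Proof.* Extend $\Pi$ by zero and put $\rho_\alpha(m)=\Pi(m+e_\alpha)/\Pi(m)$ for $m\in\mathcal M$. Given $\psi$, let $u_\alpha(m)=\nabla_\alpha\psi(m)$ if both $m$ and $m+e_\alpha$ lie in $\mathcal M$, and $u_\alpha(m)=0$ otherwise. The operator
$$\mathcal G\psi(m)=\sum_\alpha\big(\rho_\alpha(m)u_\alpha(m)-u_\alpha(m-e_\alpha)\big)$$
generates an irreducible reversible chain, and $-\mathbb E_\Pi[f\mathcal G\psi]=\mathbb E_\Pi\sum_\alpha\rho_\alpha u_\alpha\nabla_\alpha f$.

Expanding the square and shifting the summation variables gives
$$\mathbb E_\Pi(\mathcal G\psi)^2=\mathbb E_\Pi\Big(\sum_\alpha\rho_\alpha u_\alpha\Big)^2+\sum_{\alpha,\beta}\sum_m\Pi(m+e_\alpha+e_\beta)\,Q_{\alpha\beta}(m),$$
where $m$ runs over all integer vectors and
$$Q_{\alpha\beta}(m)=u_\alpha(m+e_\beta)u_\beta(m+e_\alpha)-u_\alpha(m+e_\beta)u_\beta(m)-u_\beta(m+e_\alpha)u_\alpha(m).$$
Suppose $m\notin\mathcal M$. Then $Q_{\alpha\alpha}(m)$ is a square, and $Q_{\alpha\beta}(m)=0$ for $\alpha\ne\beta$, because $\mathcal M$ is a box. If instead $m$ and $m+e_\alpha+e_\beta$ both lie in $\mathcal M$, then $Q_{\alpha\beta}=(\nabla_\alpha\nabla_\beta\psi)^2-u_\alpha u_\beta$.

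Whenever $u_\alpha(m)u_\beta(m)\neq0$, we have
$$\Pi(m+e_\alpha+e_\beta)\le\Pi(m)\,\rho_\alpha\rho_\beta\,e^{-\nabla_\alpha\nabla_\beta W(m)},$$
with equality if $\alpha\ne\beta$. Dropping the squares therefore yields
$$\mathbb E_\Pi(\mathcal G\psi)^2\ge\mathbb E_\Pi\sum_{\alpha,\beta}\big(1-e^{-\nabla_\alpha\nabla_\beta W}\big)\rho_\alpha u_\alpha\,\rho_\beta u_\beta\ge\kappa\,\mathbb E_\Pi\sum_\alpha(\rho_\alpha u_\alpha)^2.$$
Choose $\psi$ with $-\mathcal G\psi=f-\mathbb E_\Pi f$. The left side is then $\operatorname{Var}_\Pi f$, which also equals $\mathbb E_\Pi\sum_\alpha\rho_\alpha u_\alpha\nabla_\alpha f$. Cauchy–Schwarz completes the proof. ∎

### 4.4. Proof of Theorem 3.2

From now on $J$ is fixed and absorbed into $C$. Reversibility follows from (3.4) and (3.5), and the cost of a step is bounded in Lemma 5.1.

Let $F$ be bounded and put $\bar F(m)=\mathbb E_{k(m)}F$. Define
$$\mathcal D(F)=\mathbb E_\Pi\mathcal D_{k(m)}(F),\qquad \mathcal D'(F)=\sum_\alpha\mathbb E_\pi\Big[\int\big(F(\omega')-F(\omega)\big)^2G_\alpha(\omega,d\omega');\ m+e_\alpha\in\mathcal M\Big].$$
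By the law of total variance, Lemma 4.3, Proposition 4.4 and Lemma 4.5,
$$\operatorname{Var}_\pi F\le C\,\mathcal D(F)+CN\sum_\alpha\mathbb E_\Pi\big[(\nabla_\alpha\bar F)^2;\ m+e_\alpha\in\mathcal M\big]. \tag{4.6}$$

Let $w_\alpha(\omega)=\int e^{U(\omega')-U(\omega)}G_\alpha(\omega,d\omega')$. The integrand lies in $[1/2,2]$ by Lemma 4.1. With $k=k(m)$, (3.4) gives
$$\nabla_\alpha\bar F(m)\;\mathbb E_kw_\alpha=\mathbb E_k\int\big(F(\omega')-F(\omega)\big)e^{U(\omega')-U(\omega)}G_\alpha(\omega,d\omega')+\operatorname{Cov}_k(F,w_\alpha). \tag{4.7}$$

Moving one event within its cell changes $w_\alpha$ by at most $C/N$. Indeed, $G_\alpha$ deletes that event with probability at most $C/N$, and otherwise $U(\omega')-U(\omega)$ changes by at most $C/N$, by Lemma 4.1. There is no change at all unless the reaction of the event is adjacent to one occurring in column $\alpha$.

So each event affects at most $C$ of the $w_\alpha$, and each $w_\alpha$ is affected by at most $CN$ events. Lemma 4.3 then gives $\operatorname{Var}_k(\sum_\alpha x_\alpha w_\alpha)\le C|x|^2/N$ for all $x$. By duality,
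$$\sum_\alpha\operatorname{Cov}_k(F,w_\alpha)^2\le\frac CN\operatorname{Var}_kF\le\frac CN\,\mathcal D_k(F).$$
Inserting this and (4.7) into (4.6), we find
$$\operatorname{Var}_\pi F\le C\big(\mathcal D(F)+N\mathcal D'(F)\big).$$

In one step, each event is chosen for a shift with probability at least $1/(CNr)$, and each $G_\alpha$ is chosen with probability at least $1/(Cr)$. By (3.3) and (3.5), every proposal inside $\mathcal B$ is accepted with probability at least $1/8$. The Dirichlet form of the chain is therefore at least $(\mathcal D(F)+N\mathcal D'(F))/(CNr)$. This proves the lower bound on the gap.

For the upper bound take $F_j(\omega)=\sum_{(t,\ell)\in\omega}\operatorname{sgn}\sin(jt)$. One step changes $F_j$ by at most $C$. By the Riemann–Lebesgue lemma, $\operatorname{Var}_\pi F_j$ tends as $j\to\infty$ to the expected number of events, which is at least $Nr/C$. ∎

## 5. Simulation methods

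### 5.1. The acceptance step

Changing one event alters the path at all later times, so evaluating $U(\omega')-U(\omega)$ directly takes of the order of $N$ operations. Subsampling avoids this without introducing bias.

**Lemma 5.1.** There is a rule satisfying (3.5) for which a step of Algorithm 1 has expected cost at most $C\log N$.

*Proof.* Store the events of each reaction in a balanced search tree with subtree sizes. Insertion, deletion, selection of an event by rank and evaluation of $\lambda_j(Z_\omega(t))$ then each cost at most $C\log N$.

Let $\mathcal N$ be the set of at most $C$ reactions whose rates are affected by the events in which $\omega$ and $\omega'$ differ. By (3.1), $U(\omega')-U(\omega)=\int\phi\,d\sigma$, where $\sigma$ is the disjoint union of three parts:

- an atom of mass $1/N$ at each common event $(t,j)$ with $j\in\mathcal N$, where $\phi=N[f_j(Z_{\omega'}(t-))-f_j(Z_\omega(t-))]$;
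- Lebesgue measure on $(0,T]\times\mathcal N$, where $\phi=-N[\lambda_j(Z_{\omega'}(t))-\lambda_j(Z_\omega(t))]$;
- one atom of mass $1$, where $\phi$ collects the logarithmic terms of the inserted and deleted events.

Both $|\phi|$ and the mass of $\sigma$ are at most some $C_2$ of type $C$. Exchanging $\omega$ and $\omega'$ preserves $\sigma$ and changes the sign of $\phi$.

Put $\kappa=2C_2^3$, and let $P^\pm$ be the Poisson laws with intensities $(\kappa+\phi^\pm)\sigma$, where $\phi^\pm$ are the positive and negative parts of $\phi$. Draw points from $P^-$ by thinning, which takes at most $C$ evaluations on average. Accept with probability
$$1\wedge\prod\frac{\kappa+\phi^+}{\kappa+\phi^-},$$
the product being over the drawn points. This product equals $e^{U(\omega')-U(\omega)}\,dP^+/dP^-$. Hence
$$\operatorname{acc}(\omega,\omega')=\int dP^-\wedge e^{U(\omega')-U(\omega)}dP^+,$$
which satisfies the identity in (3.5).

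The relative entropy of $P^+$ with respect to $P^-$ is at most $\kappa^{-1}\int\phi^2d\sigma\le1/2$. By Pinsker's inequality, $\int dP^-\wedge dP^+\ge1/2$. Since $e^{U(\omega')-U(\omega)}\ge1/2$, we conclude that $\operatorname{acc}\ge1/4$. ∎

### 5.2. Burn-in

**Lemma 5.2.** There is $\theta\ge1/C$ such that $\mathbb E_{\mathbb Q}[e^{-\theta U};\ \omega\text{ admissible}]\le2^r$.

*Proof.* Let $\Lambda(t,\ell)=\lambda_\ell(Z_\omega(t-))/\bar\lambda_\ell(t)$ until the path first violates the last bound in (3.3), and $\Lambda=1$ afterwards. Then $\Lambda$ is predictable and takes values in $[1/2,2]$. For $0<\theta\le1/2$, the stochastic exponential
$$\mathcal E=\prod_{a\in\omega}\Lambda(a)^{-2\theta}\,\exp\Big(-N\int(\Lambda^{-2\theta}-1)\,d\mu\Big)$$
has $\mathbb Q$-mean at most one.

Let $Y_\ell=\sqrt N\wedge\big(N^{-1/2}\sup_t|R_\ell(t)-N\bar R_\ell(t)|\big)$. For admissible $\omega$, a second-order expansion in $\Lambda-1$ gives
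$$e^{-2\theta U}=\mathcal E\exp\Big(N\int\big(\Lambda^{-2\theta}-1+2\theta(\Lambda-1)\big)d\mu\Big)\le\mathcal E\exp\Big(C\theta\sum_\ell Y_\ell^2\Big).$$
Under $\mathbb Q$ the $Y_\ell$ are independent, and $\mathbb Q(Y_\ell>x)\le2e^{-x^2/C}$ by Bernstein's maximal inequality. So $\mathbb E_{\mathbb Q}e^{C\theta Y_\ell^2}\le4$ when $\theta$ is a suitable negative power of $\Gamma$. Now apply Cauchy–Schwarz. ∎

*Proof of Theorem 3.3.* In Lemma 2.2 choose $u$ so that the right side equals $\varepsilon^2/4$. Then $Nu^2\le C\log(r/\varepsilon)$. For $\gamma$ large, $u$ is in the permitted range and $2\Gamma u\le J^{-3}$. Let $\mathcal H$ be the complement of the event in that lemma. On $\mathcal H$ the path lies in $\mathcal B$, and its data satisfy $\operatorname{dev}(v)\le2u\sqrt N$.

By Markov's inequality, $\mathbb P^h(\mathcal H^c)\le\varepsilon/4$ for all data outside a set of probability at most $\varepsilon$. Each remaining $v$ is regular, and satisfies
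$$\operatorname{dev}(v)^2\le C\log(r/\varepsilon),\qquad\|\pi-\mathbb P^h\|_{TV}=\mathbb P^h(\mathcal B^c)\le\varepsilon/4. \tag{5.1}$$

Let $k^*=k(m^*)$. Lemma 3.1 gives $|k^*-\bar k|_\infty\le C(1+\sqrt N\operatorname{dev}(v))$. By Stirling's formula, $-\log q(k^*)\le Cr\log(Nr/\varepsilon)$. The initial law satisfies
$$\frac{d\mathbb Q_{k^*}}{d\pi}\le\frac{e^{-U}}{q(k^*)},\qquad\mathbb Q_{k^*}(-U>x)\le\frac{2^re^{-\theta x}}{q(k^*)},$$
where the second bound comes from Lemma 5.2. So $\mathbb Q_{k^*}$ is within $\varepsilon/4$ of a law whose density with respect to $\pi$ is at most $\exp(Cr\log(Nr/\varepsilon))$.

The chain is lazy and has gap at least $1/(CNr)$. Started from that law, it is therefore within $\varepsilon/4$ of $\pi$ after $CNr^2\log(Nr/\varepsilon)$ steps. Adding the three errors proves the theorem. ∎

### 5.3. Estimating the likelihood

*Proof of Corollary 3.4.* By (5.1), it suffices to estimate
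$$\mathbb P(A_n\cap\mathcal B)=\sum_{m\in\mathcal M}q(k(m))\,\mathcal Z(k(m))$$
within relative error $\varepsilon/2$. We write this as a telescoping product, in the manner of Jerrum, Valiant and Vazirani (1986).

First shrink $\mathcal M$ to $\{m^*\}$ by removing one face at a time. This takes at most $CNr$ stages. Neighbouring weights differ by a factor of at most $2$, so each stage retains at least a third of the mass.

Then replace $U$ by $sU$, and lower $s$ from $1$ to $0$ in $CNr$ equal stages. Since $|U|\le CNr$, each ratio of successive normalising constants is the mean of a variable with values in $[1/e,e]$. The last normalising constant is the known number $q(k^*)$.

The proof of the gap applies unchanged to every sub-box. For a single point it uses only Lemma 4.3, which also holds for $sU$. In each case, a starting law $\mathbb Q_{k(m)}$ has density at most $e^{CNr}$ with respect to the target. So every intermediate law can be sampled in polynomial time, and sample means estimate all the ratios to the required accuracy. ∎

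## 6. Necessity of the condition on the volume

Assumption 2.1(d) limits how strongly the network amplifies its own noise. The next result shows that some such limit is needed, whatever the algorithm.

A polynomial-time function $f$ is *one-way* if no randomised polynomial-time algorithm finds a preimage of $f(x)$, for uniform $x$, with non-negligible probability. One-way functions computable in $\mathrm{NC}^1$ exist, for instance, if factoring is hard on average.

**Theorem 6.1.** Suppose that there is a one-way function in $\mathrm{NC}^1$. There is an absolute constant $b$ such that, for every $\zeta\in(0,1]$, some sequence of mass-action networks with $N\to\infty$, $r\le N^\zeta$ and a single observation time has the following properties.

1. Assumption 2.1 holds with $\Gamma=N^b$. All its parts except (d) hold with $\Gamma=N^\zeta$.
2. No randomised algorithm running in time polynomial in $N$, given data $v$ drawn from the model, samples $X(T)$ conditionally on $v$ with mean total variation error at most $1/2$.

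The proof is in Appendix B. Thus conditioning is tractable when $N\ge\Gamma^\gamma\log(r/\varepsilon)$, and can be intractable when $\gamma$ is replaced by $1/(2b)$.

## 7. Discussion

For a well-conditioned network, logarithmically many molecules per species suffice for conditioned simulation in polynomial time. After burn-in, a relaxation time costs $\Gamma^{O(1)}\log N$ forward simulations. Unlike pCN, the sampler acts directly on the events, through many small steps. The guarantee is for data generated by the model, which is what a data-augmentation scheme in equilibrium encounters when the Bayesian model is well specified.

The results have limits. The exponent $\gamma$ is large and has not been optimised, and we make no claim about practical constants. All rates must be bounded below along the rate equation, which excludes extinction and single-copy species. Finally, the burn-in bound exceeds the relaxation time by a factor of about $r$. An entropy version of Theorem 3.2 would remove this factor, but we have not proved one.

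## Appendix A. Proof of Lemma 2.2

Let $e=X/N-z$, and let $\tau$ be the first time that $|e|_\infty>\eta$, where $\eta\le1/\Gamma$ is chosen below. Consider the martingales
$$M_\ell(t)=R_\ell(t)/N-\int_0^t\lambda_\ell(X(s)/N)\,ds,$$
stopped at $\tau\wedge T$. Their jumps have size $1/N$ and their predictable variations are at most $C/N$. By Bernstein's inequality for martingales, for $u_0\le1$ they all stay within $[-u_0,u_0]$, except with probability $2re^{-Nu_0^2/C}$.

On that event, before $\tau\wedge T$, the function $w=e-\Xi M$ solves $\dot w=\Xi D\lambda(z)w+g$ with $|g|_\infty\le C(u_0+\eta^2)$. By (d), $|e|_\infty\le C_3(u_0+\eta^2)$ up to and including $\tau\wedge T$, for some $C_3\ge\Gamma$ of type $C$.

Take $u_0\le1/(9C_3^2)$ and $\eta=3C_3u_0$. Then $|e|_\infty\le2C_3u_0<\eta$, so $\tau>T$. It follows that $|R_\ell/N-\bar R_\ell|\le Cu_0$ on $[0,T]$ for all $\ell$. Now put $u=Cu_0$. ∎

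## Appendix B. Proof of Theorem 6.1

In this appendix, implied constants are absolute. By Applebaum, Ishai and Kushilevitz (2006), a one-way function in $\mathrm{NC}^1$ yields a one-way function $f:\{-1,1\}^s\to\{0,1\}^{s'}$ in which each output depends on at most four inputs. Let $N$ be a sufficiently large fixed power of $(s+s')^4$, and put $T=200\log N$ and $\theta=N^{-1/4}$.

*The network.* For each input $i$ take species $A_i$ and $B_i$. Give them the reactions $A_i\to B_i$ and $B_i\to A_i$ with rate constant $3/4$, and
$$2A_i+B_i\to3A_i,\qquad A_i+2B_i\to3B_i$$
with rate constant $1$. For each output $j$ take a species $Y_j$ that degrades with rate constant $1$. All species start with $N$ molecules. Put $\eta_i=(\#A_i-\#B_i)/(2N)$.

Assign four inputs to output $j$, including those on which it depends. Let $P_j$ be the multilinear polynomial in these inputs with $P_j(x/2)=f_j(x)$. For each $\alpha\in\{-1,1\}^4$ add a reaction that produces $Y_j$, with rate constant $(1+\theta P_j(\alpha))/16$. Its four catalysts are $A_i$ where $\alpha_i=1$ and $B_i$ where $\alpha_i=-1$. The total production rate of $Y_j$ is then $N(1+\theta P_j(\eta))$. We observe the counts $v_j$ of the $Y_j$ at time $T$.

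The rate equation has $\eta\equiv0$, and the concentrations of the $Y_j$ stay near $1$. This gives (a)–(c) with $\Gamma=N^\zeta$. For (e), pair each production with a degradation, as in Example 2.4. The Jacobian is block triangular with bounded diagonal blocks, so $\|\Phi\|_*\le rTe^{O(T)}\le N^b$. This proves the first property.

*Each pair generates a random bit.* The $\eta_i$ are independent symmetric chains with jumps $\pm1/N$. Each has drift $\eta/2-2\eta^3$ and total jump rate $N\sigma^2$, with $\sigma^2\in[3/2,7/2]$. Let $\mathcal L$ be the generator, and put
$$\varphi(\eta)=(\eta^2+20/N)^{-1/2},\qquad u=\eta^2/(\eta^2+20/N).$$
For $|\eta|\le1/4$ and large $N$, Taylor expansion gives
$$\frac{\mathcal L\varphi}{\varphi}\le-\frac38u+\frac{\sigma^2}{40}(3u-1)(1-u)+O(N^{-1/2})\le-\frac1{30},$$
where we used $(3u-1)(1-u)\le4u-1$. The exit time $\tau_i$ from $[-1/4,1/4]$ therefore satisfies $\mathbb P(\tau_i>T/4)\le\sqrt Ne^{-T/120}\le1/N$. The exit signs $x_i$ are independent and uniform.

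For $\eta\ge1/5$ the drift is $-2\eta(\eta+1/2)(\eta-1/2)$, so it restores towards $1/2$ at rate at least $1/4$. The situation for $\eta\le-1/5$ is symmetric. By Bernstein's inequality, the martingale part of $\eta_i$ stays within $N^{-0.45}$ of zero on $[0,T]$, except with probability $1/N$. On that event, variation of constants gives
$$|\eta_i(t)-x_i/2|\le\tfrac14e^{-(t-\tau_i)/4}+4N^{-0.45},\qquad \tau_i\le t\le T.$$
Hence, with probability $1-o(1)$, we have $|\eta(t)-x/2|_\infty\le N^{-2/5}$ throughout $[T/2,T]$.

*The data reveal essentially only $f(x)$.* Given the path of $\eta$, the $v_j$ are independent. Apart from surviving initial molecules, of which there are none with probability $1-o(1)$, each $v_j$ is Poisson. On the event above its mean is
$$N\int_0^Te^{-(T-t)}\big(1+\theta P_j(\eta(t))\big)\,dt=N\big(1+\theta f_j(x)\big)+O(N^{7/20}).$$
The error in the mean changes the law of $v_j$ by $O(N^{-3/20})$ in total variation. So, up to total variation $o(1)$, the vector $x$ is uniform, and given $x$ the $v_j$ are independent Poisson variables with means $N(1+\theta f_j(x))$.

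Define $\hat y_j(v)=\mathbf 1\{v_j>N(1+\theta/2)\}$. With probability $1-o(1)$,
$$\hat y(v)=f(x)=f(\operatorname{sgn}\eta(T)).$$

*Inversion.* Suppose that a sampler as in the second property exists. Given $y=f(x)$ for uniform $x$, draw independent Poisson variables $v_j$ with means $N(1+\theta y_j)$. Run the sampler on $v$, and let $x'$ be the signs of $\eta(T)$ in its output.

The joint law of $v$ and the output is within $1/2+o(1)$ of the joint law of $v$ and $X(T)$ under the model. So $f(x')=\hat y(v)=y$ with probability at least $1/2-o(1)$. Since $N$ is polynomial in $s$, this contradicts the one-wayness of $f$. ∎
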